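# A direct convergence proof for a synthesized algorithm for convex problems with linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaslan, Wu, Chen, Georgiou, and Jovanović synthesized a single-loop method for strongly convex problems with linear equality constraints that matches the rate of unconstrained gradient descent. Their proof rests on a loop transformation, the internal model principle, Nevanlinna–Pick interpolation, and the circle criterion. We prove their theorem by expanding one difference of squares and computing one $2\times2$ determinant. The only convergence fact we use is that a gradient step is a contraction. The argument gives the exact rate with an explicit constant, and it covers a larger set of constraint matrices. We also correct a stepsize normalization and the form of the prefactor in the original statement.

## I. Introduction

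A gradient-based algorithm can be viewed as a linear system in feedback with a gradient, which makes robust control tools available for studying its convergence [1]. These tools can also produce algorithms: in [2], design requirements are converted into an interpolation problem for a transfer function. The guarantee for such an algorithm is inherited from the synthesis procedure, so checking it means checking the theory behind that procedure.

Ozaslan et al. [3] took this route for problems with linear equality constraints. Under a restriction on the spectrum of the constraint matrix, their method converges at the rate $(\kappa_f-1)/(\kappa_f+1)$, where $\kappa_f$ is the condition number of the objective function. Their proof transforms the feedback loop, invokes the internal model principle, imports two interpolation results from [2], and applies the circle criterion on circles whose radius exceeds the rate. The subsequent papers [4], [5] use the same frequency-domain framework to obtain other algorithms under weaker assumptions.

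Time-domain certificates are usually sought through dissipativity theory [6], [7], with a storage function computed from a linear matrix inequality. See [8] for primal-dual methods and [9] for a recent general framework. A Lyapunov analysis is also available for the related PAPC method [10], whose complexity is governed by the larger of the condition numbers of the objective function and the constraint. We are not aware of an earlier time-domain proof for the algorithm of [3].

In this paper, we give such a proof. The algorithm alternates a gradient step with a linear filter. The gradient step contracts the error, and the filter conserves a weighted energy. No stability criterion or frequency-domain estimate is needed. The underlying ideas are classical: we express the filter's input and output through one auxiliary sequence and read off a storage function, as in [11], and the result is a Schur–Cohn form, whose connection with Lyapunov functions appears in [12]. Our contribution is the resulting proof for this algorithm and the explicit bound it yields.

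Section II states the problem and the claim of [3]. Section III contains the proof. Section IV gives two examples, and Section V concludes.

## II. Problem formulation and the algorithm

The problem of interest is
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad Ex=0, \tag{1}
$$
under the same assumptions as in [3].

**Assumption 1.** The matrix $E\in\mathbb R^{n\times n}$ satisfies $E=E^\top\succeq0$.

**Assumption 2.** For some $0<m\le L$, the function $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz.

The unique solution $x^\star$ satisfies $Ex^\star=0$, and $\nabla f(x^\star)$ lies in the range of $E$. We write
$$
\kappa_f:=\frac Lm,\qquad \rho_{\rm syn}:=1-\frac{2}{\kappa_f+1},\qquad \alpha:=\frac{2}{L+m},\qquad W:=I-E.
$$

### A. The algorithm

Given $x^0\in\mathbb R^n$ and $y^{-1}=u^{-1}=0$, the algorithm computes
$$
\begin{aligned}
u^k&=x^k-\alpha\nabla f(x^k),\\
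y^k&=W(y^{k-1}+u^k)-\rho^2u^{k-1},\\
x^{k+1}&=\rho^2x^k+y^k-y^{k-1}.
\end{aligned}\tag{2}
$$
The choice in [3] is $\rho=\rho_{\rm syn}$. We allow any $\rho\in[\rho_{\rm syn},1)$.

Let $u^\star:=x^\star-\alpha\nabla f(x^\star)$. The first line of (2) obeys the standard contraction estimate
$$
\|u^k-u^\star\|\le\rho\,\|x^k-x^\star\|. \tag{3}
$$
Indeed, put $e=x^k-x^\star$ and $\Delta=\nabla f(x^k)-\nabla f(x^\star)$. Assumption 2 implies $(L+m)\langle\Delta,e\rangle\ge mL\|e\|^2+\|\Delta\|^2$ [13, Thm. 2.1.12]. Hence $\|e-\alpha\Delta\|^2\le(1-\alpha^2mL)\|e\|^2=\rho_{\rm syn}^2\|e\|^2$.

### B. The convergence claim

Theorem 1 of [3] asserts that, for $\rho=\rho_{\rm syn}$, the iterates converge linearly to $x^\star$ at the rate $\rho_{\rm syn}$ whenever the nonzero singular values of $E$ lie in $(2/\kappa_f,1]$. Two details of the printed statement need correction.

*1) Stepsize:* The synthesis in [3] yields the stepsize $2/(L+m)$, but the final recursion is printed with $1-\rho_{\rm syn}=2m/(L+m)$. The two agree when $m=1$, as in the experiments of [3]. For other values of $m$, the printed recursion can diverge (Section IV).

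*2) Prefactor:* Linear convergence is defined in [3] by $\|x^k-x^\star\|\le M\rho^k\|x^0-x^\star\|$. In general this fails at $x^0=x^\star$, because the memory of the algorithm does not start at equilibrium. Proposition 1 establishes the estimate with the initial error of the memory included. It also establishes the literal estimate for every problem on which that estimate is true.

## III. Convergence analysis

Throughout this section, $A:=I+W$, $B:=W+\rho^2I$, and
$$
v^k:=x^{k+1}-\rho^{2k+2}x^0,\qquad k\ge-1.
$$
Subtracting the transient makes $v^{-1}=0$, so that $u$, $y$, and $v$ all start from rest.

### A. From the recursion to a single sequence

Since $\nabla f(x^\star)$ lies in the range of $E$, we can fix a vector $\lambda$ with $(1-\rho^2)E\lambda=\alpha\nabla f(x^\star)$.

**Lemma 1.** There is a sequence $\eta$ with $\eta^{-1}=\eta^{-2}=\lambda$ such that, for all $k\ge0$,
$$
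\begin{aligned}
u^k-u^\star&=\eta^k-B\eta^{k-1}+\rho^2W\eta^{k-2}-x^\star,\\
v^k-x^\star&=W\eta^k-B\eta^{k-1}+\rho^2\eta^{k-2}-x^\star.
\end{aligned}\tag{4}
$$

*Proof.* Let $D$ be the delay $(D\xi)^k=\xi^{k-1}$, acting on sequences that vanish for $k<0$. The last two lines of (2) read
$$
(I-WD)y=(W-\rho^2D)u,\qquad (I-\rho^2D)v=(I-D)y.
$$
These four operators commute, and those on the left-hand sides are invertible by forward substitution. Thus $\xi:=(I-WD)^{-1}(I-\rho^2D)^{-1}u$ satisfies
$$
\begin{aligned}
u&=(I-\rho^2D)(I-WD)\xi=(I-BD+\rho^2WD^2)\xi,\\
v&=(I-D)(W-\rho^2D)\xi=(W-BD+\rho^2D^2)\xi.
\end{aligned}
$$
The coefficients of these two polynomials in $D$ sum to $(1-\rho^2)E$ and $0$, respectively. Hence $\eta^k:=\xi^k+\lambda$ satisfies (4). ∎

### B. From a difference of squares to an energy identity

Define
$$
S(a,b):=a^\top EAa-2a^\top EBb+\rho^2b^\top EAb,\qquad S_k:=S(\eta^{k-1},\eta^{k-2}).
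$$

**Lemma 2.** For all $k\ge0$,
$$
\|u^k-u^\star\|^2-\|v^k-x^\star\|^2=S_{k+1}-\rho^2S_k. \tag{5}
$$
Moreover, $S\ge0$ if the nonzero eigenvalues of $E$ lie in $[1-\rho,1+\rho]$.

*Proof.* Write $(a,b,c)=(\eta^k,\eta^{k-1},\eta^{k-2})$. The left-hand side of (5) is the inner product of the difference and the sum of the two lines of (4):
$$
\big\langle E(a-\rho^2c),\ A(a+\rho^2c)-2Bb-2x^\star\big\rangle .
$$
Since $Ex^\star=0$ and the matrices $E$, $EA$, $EB$ are symmetric, this equals
$$
a^\top EAa-2a^\top EBb+2\rho^2b^\top EBc-\rho^4c^\top EAc=S(a,b)-\rho^2S(b,c).
$$
This proves (5).

In an orthonormal eigenbasis of $W$, a coordinate $i$ with eigenvalue $w$ contributes
$$
(1-w)\big[(1+w)a_i^2-2(w+\rho^2)a_ib_i+\rho^2(1+w)b_i^2\big]
$$
to $S(a,b)$. This vanishes if $w=1$. Otherwise $|w|\le\rho<1$, so $1\pm w>0$, and the form in brackets has determinant
$$
\rho^2(1+w)^2-(w+\rho^2)^2=(1-\rho^2)(\rho^2-w^2)\ge0.
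$$
Every contribution is therefore nonnegative. ∎

### C. Main result

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\rho\in[\rho_{\rm syn},1)$, and let the nonzero eigenvalues of $E$ lie in $[1-\rho,1+\rho]$. Then, for every $x^0$ and every $k\ge0$, the iterates of (2) satisfy $\|x^k-x^\star\|\le C\rho^k$, where
$$
C:=\sqrt{\|x^0-x^\star\|^2+\frac{\alpha^2\|\nabla f(x^\star)\|^2}{1-\rho^2}}+\frac{\rho\,\|x^0\|}{1-\rho}. \tag{6}
$$
In particular, this holds with $\rho=\rho_{\rm syn}$ when the nonzero singular values of $E$ lie in $(2/\kappa_f,1]$.

*Proof.* Since $S_k\ge0$, we may set $R_k:=(\|x^k-x^\star\|^2+S_k)^{1/2}$. By (5) and (3),
$$
\|v^k-x^\star\|^2+S_{k+1}=\|u^k-u^\star\|^2+\rho^2S_k\le\rho^2R_k^2 .
$$
As $x^{k+1}=v^k+\rho^{2k+2}x^0$, the triangle inequality in $\mathbb R^{n+1}$ gives $R_{k+1}\le\rho R_k+\rho^{2k+2}\|x^0\|$. By induction,
$$
\|x^k-x^\star\|\le R_k\le\rho^k\Big(R_0+\|x^0\|\sum_{j=1}^k\rho^j\Big).
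$$
Because $(1+\rho^2)A-2B=(1-\rho^2)E$, we have
$$
S_0=S(\lambda,\lambda)=(1-\rho^2)\|E\lambda\|^2=\frac{\alpha^2\|\nabla f(x^\star)\|^2}{1-\rho^2},
$$
which yields (6). The last assertion follows from $E\succeq0$ and $1-\rho_{\rm syn}=2/(\kappa_f+1)<2/\kappa_f$. ∎

The convergence proof is now complete. The next statement relates (6) to the prefactor used in [3].

**Proposition 1.** Under the hypotheses of Theorem 1,
$$
\|x^k-x^\star\|\le\frac{\rho^k}{1-\rho}\big(\|x^0-x^\star\|+\|u^{-1}-u^\star\|\big). \tag{7}
$$
If $\rho>0$, an estimate $\|x^k-x^\star\|\le M\rho^k\|x^0-x^\star\|$ holds for all $x^0$ and $k$ if and only if $u^\star=0$.

*Proof.* See the Appendix. ∎

**Remark 1.** For $0<\rho<1$, the filter from $u$ to $v$ has scalar transfer functions
$$
\frac{(z-1)(wz-\rho^2)}{(z-\rho^2)(z-w)},
$$
which have modulus one on $|z|=\rho$. This is why (5) is an equality. It also means that, for $\rho=\rho_{\rm syn}$, the frequency condition of the circle criterion is not strict on this circle, and [3] imposes it only on larger ones. The identity (5) reaches the rate $\rho_{\rm syn}$ itself, with no limiting argument.

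**Remark 2.** Theorem 1 applies to every $E\ne0$ after scaling. Let $\underline\sigma$ and $\overline\sigma$ be the smallest and largest nonzero eigenvalues of $E$, and let $\kappa_E:=\overline\sigma/\underline\sigma$. The nonzero eigenvalues of $2E/(\overline\sigma+\underline\sigma)$ are within $(\kappa_E-1)/(\kappa_E+1)$ of $1$. With this matrix in place of $E$, we may run (2) with
$$
\rho=1-\frac{2}{\max(\kappa_f,\kappa_E)+1},
$$
and it converges at this rate. Dependence on the larger of the two condition numbers is known for other methods [4], [10]. Here it is obtained for the recursion of [3] by changing only its parameters.

## IV. Analytical examples

Let $E=\operatorname{diag}(0,1)$, $f(x)=\tfrac12(h_1x_1^2+h_2x_2^2)$, and $x^0=(1,0)$. Then $x^\star=\nabla f(x^\star)=0$, and the second coordinate of every iterate is zero. In the first coordinate, (2) gives $x_1^{k+1}-u_1^k=\rho^2(x_1^k-u_1^{k-1})$, so that
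$$
x_1^{k+1}=(1-\alpha h_1)x_1^k+\rho^{2k+2}. \tag{8}
$$
Both examples use $\rho=\rho_{\rm syn}$.

*1) Sharpness:* For $(h_1,h_2)=(m,L)$ with $m<L$, we have $1-\alpha h_1=\rho$. The solution of (8) is $x_1^k=\rho^k(1+\rho+\dots+\rho^k)$. Hence $\rho^{-k}\|x^k-x^\star\|\to1/(1-\rho)=C$, and the bound of Theorem 1 is asymptotically attained.

*2) The printed stepsize:* For $(h_1,h_2)=(6,2)$, we have $\kappa_f=3$ and $\rho=1/2$, and the spectral hypothesis of [3] holds. If $\alpha$ is replaced by $1-\rho$, then (8) becomes $x_1^{k+1}=-2x_1^k+4^{-k-1}$. Its solution $x_1^k=(8(-2)^k+4^{-k})/9$ diverges.

## V. Concluding remarks

The convergence theorem of [3] follows from the contraction of a gradient step and the energy identity (5). Interpolation explains how the algorithm was found, but neither it nor the circle criterion is needed to verify the rate. The direct argument also supplies an explicit constant and shows that the spectral restriction serves only to make one quadratic form nonnegative. It would be interesting to find equally short certificates for the algorithms of [4] and [5].

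## Appendix

*Proof of Proposition 1.* Let $g:=\alpha\nabla f(x^\star)$. The vectors $x^\star$ and $g$ lie in the null space and the range of $E$, respectively, so $\|u^\star\|^2=\|x^\star\|^2+\|g\|^2$. Using $\|x^0\|\le\|x^0-x^\star\|+\|x^\star\|$ and $1-\rho\le1-\rho^2$ in (6), followed by the Cauchy–Schwarz inequality, we obtain
$$
(1-\rho)C\le\|x^0-x^\star\|+\sqrt{1-\rho^2}\,\|g\|+\rho\|x^\star\|\le\|x^0-x^\star\|+\|u^\star\|.
$$
Since $u^{-1}=0$, this proves (7). When $u^\star=0$, it is the literal estimate with $M=1/(1-\rho)$.

Conversely, suppose that the literal estimate holds and $\rho>0$. Taking $x^0=x^\star$ forces $x^k=x^\star$ for all $k$. The first iteration gives $x^1=(1+\rho^2)x^\star-Wg$, so $\rho^2x^\star=Wg$. The left-hand side lies in the null space of $E$ and the right-hand side in its range. Hence $x^\star=0$ and $Wg=0$. The second iteration then gives $x^2=\rho^2g$, so $g=0$ and $u^\star=0$. ∎
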